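# Dummy Traces for Zero Location Leakage: Tight Bounds for Stationary Users with Long-Lived Pseudonyms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anonymization gives perfect location privacy only while each pseudonym is used for fewer than about $n^{2/d}$ observations, where $n$ is the number of users and $d$ is the dimension of a user's mobility profile. We determine how many dummy traces are needed to pass this limit without changing any true location. Leakage is measured by the mutual information between a single location and everything the adversary observes.

First, we consider i.i.d. users whose location probabilities are bounded away from zero. With $O(\log m/\log\log m)$ dummies per user, generated in real time, the leakage after $m$ observations is exactly zero. With $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ dummies per user, it is at most $\epsilon$ for every $m$. If the profiles are drawn from a bounded density and $m\ge n^{2/d+\alpha}$ for a constant $\alpha>0$, the smaller of these two bounds has the optimal order among all dummy schemes.

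Next, we prove the same results for irreducible, aperiodic Markov chains started in their stationary distributions. Finally, we show that for worst-case profiles, vanishing leakage requires on the order of $\min\{n,m^{d/2}\}$ dummies in total, and that any larger order suffices.

## I. Introduction

A location-based service (LBS) can protect its users by replacing their names with pseudonyms. Montazeri, Houmansadr and Pishro-Nik [1] studied this mechanism against an adversary who knows the statistics of every user. They showed that the information leaked about a user's location tends to zero if each pseudonym is used for $m=n^{2/d-\alpha}$ observations. Here $d=r-1$ for i.i.d. movements among $r$ locations, and $d=|E|-r$ for a Markov chain with $|E|$ edges. Takbiri et al. [2] showed that privacy is lost at $m=n^{2/d+\alpha}$.

This lifetime is short unless $d$ is very small. One way to extend it, while keeping every true report accurate, is to submit dummy traces along with the real ones. Each dummy costs as much to serve as a user, so we ask how many are needed.

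Drawing dummies independently from the user's own profile gives leakage $\epsilon$ with $O(1/\epsilon)$ dummies per user. For sufficiently long traces and random profiles, we show that no scheme that ignores the true traces does better. Dummies that react to the user's movements can do far better. Let $\Lambda(x)$ be the solution $\lambda\ge1$ of $\lambda^\lambda=x$, so that $\Lambda(x)\sim\log x/\log\log x$. Our main result is that the least number of traces per user, real and dummy together, is

$$\Theta\big(\Lambda(\min\{m,1/\epsilon\})\big).$$

The upper bound holds for stationary users whose transition probabilities are bounded away from zero. The lower bound holds with high probability when the profiles are drawn from a bounded density and $m\ge n^{2/d+\alpha}$.

The case $\epsilon=0$ is included. The construction therefore strengthens the guarantee of [1] in two ways. The leakage is zero for every finite $n$, and the lifetime of a pseudonym grows faster than exponentially in the number of dummies per user. The lower bound shows how far this can be taken, even by a central scheme that sees all traces in advance.

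## II. Related Work

The closest works are [1] and [2]. In addition to the converse above, [2] shows that a small amount of obfuscation gives perfect privacy for every $m$ in the i.i.d. model. That mechanism alters true reports, and its guarantee is a limit as $n\to\infty$. An adversary who has training traces in place of exact profiles is treated in [3], with the same exponent $2/d$.

Dummies were proposed for LBS privacy by Kido et al. [4], and realistic dummy traces are synthesized in [5]. We are not aware of earlier bounds on the optimal number of dummies under the metric of [1]. Our analysis of independent dummies uses the blanket and clone arguments of the shuffle model [6], [7], together with the Krichevsky–Trofimov mixture [8], [9]. Mutual information in the shuffle model is studied in [10].

Rassouli, Rosas and Gündüz [11] study disclosures that are exactly independent of each sample in a data set. They use the extreme points of the polytope of distributions with given marginals. Applied to our problem, that approach gives zero leakage with $(r-1)m$ dummies per user, chosen after the whole trace is known. We reduce this to $O(\log m/\log\log m)$ and work in real time.

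Our construction is related to antithetic sampling [12] and balanced sampling [13], and it uses unbiased controlled rounding [14]. It also relies on the fact that a linear system of size $t$ with bounded integer coefficients can involve numbers as large as $t^{\Omega(t)}$. This phenomenon is known from the work of Håstad [15] and Alon and Vũ [16], and it was applied to matrix games in [17]. We prove the version that we need in Lemma 3.

## III. Framework

### A. Users

The locations form a set $V$ of fixed size $r\ge2$. Let $G=(V,E)$ be a fixed, strongly connected, aperiodic directed graph, in which loops are allowed. A *profile* $p=(p_e)_{e\in E}$ assigns positive transition probabilities to the edges. We write $\pi$ for its stationary distribution.

User $u$ has a profile $p_u$. Her trace $X_u(1),\dots,X_u(m)$ is the stationary Markov chain with that profile. Given the profiles, the users move independently. We consider two models.

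- In the *i.i.d. model*, $G$ is complete with loops and all rows of the transition matrix are equal. Here $d=r-1$.
- In the *Markov chain model*, the rows are unrestricted. Here $d=|E|-r$.

In both cases the profiles form an open convex set $\mathcal R$ of dimension $d$. Let $\mathcal R_\eta$ be the set of profiles with $p_e\ge\eta$ for all $e\in E$.

### B. Dummy Schemes and Leakage

A *scheme with $K$ dummies* is a randomized rule that takes the profiles and the true traces and produces $K$ more sequences in $V^m$. The adversary observes $\mathbf Y$, the list of all $n+K$ sequences in uniformly random order. She knows the profiles and the scheme.

**Definition 1.** For given profiles, the *leakage* of a scheme, in nats, is

$$L=\max_{u\le n}\ \max_{k\le m}\ I\big(X_u(k);\mathbf Y\big).$$

If $L\to0$, all users have perfect location privacy in the sense of [1].

**Definition 2.** A scheme is *passive* if, given the profiles, the dummies are independent of the true traces. They may depend on one another. A scheme is *local and online* if each user generates her own dummies, and their locations at time $k$ depend only on her profile, her private randomness, and her locations up to time $k$.

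## IV. Example

Suppose that a user is at location 1 with probability $2/5$ and at location 0 otherwise, independently over time. Consider four walkers whose locations at each time are given by one of the following columns.

| Walker | Weight | Column 1 | Column 2 | Column 3 | Column 4 |
|---|---|---|---|---|---|
| 1 | 1/5 | 1 | 1 | 0 | 0 |
| 2 | 1/5 | 1 | 0 | 1 | 0 |
| 3 | 1/5 | 0 | 1 | 1 | 0 |
| 4 | 2/5 | 0 | 0 | 0 | 1 |
| Probability | | 1/5 | 1/5 | 1/5 | 2/5 |

The user secretly picks a walker $J$ according to the weights. At each time she draws a column, conditioned on walker $J$ being at her true location. The other three walkers are her dummies.

Every row has mean $2/5$, so the columns have the same distribution for every $J$. The adversary's posterior for $J$ is therefore the weight vector. In every column, the walkers at location 1 have total weight $2/5$. Hence the leakage is zero for all $m$.

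This works because $2/5$ is the value of a small matrix game with entries 0 and 1. A typical probability is not the value of any such game, and the number of dummies must then grow with $m$.

## V. i.i.d. Model

### A. The Optimal Number of Dummies

**Theorem 1.** Consider the i.i.d. model. Let $0\le\epsilon\le1$, with the convention $1/0=\infty$.

1. For every $\eta>0$ there is a constant $C=C(r,\eta)$ with the following property. For all $n$, all $m$ and all profiles in $\mathcal R_\eta$, some local and online scheme has $L\le\epsilon$ and
$$n+K\le C\,n\,\Lambda(\min\{m,1/\epsilon\}).$$

Now let the profiles be drawn independently from a bounded density $f$ on $\mathcal R$, and let $m\ge n^{2/d+\alpha}$ for a constant $\alpha>0$. There are constants $c,\kappa>0$, depending only on $r$, $f$ and $\alpha$, such that the following statements hold for all $\epsilon$, with probability tending to one over the profiles as $n\to\infty$.

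2. Every scheme with $L\le\epsilon$ has
$$n+K\ge c\,n\,\Lambda(\min\{m,1/\epsilon\}).$$

3. Every passive scheme with $L\le\epsilon$ has
$$n+K\ge c\,n\min\{m^{\kappa},1/\epsilon\}.$$

Parts 1 and 2 match when $f$ is supported on some $\mathcal R_\eta$. The densities in [1] extend to the boundary of $\mathcal R$. For those densities, parts 2 and 3 hold as stated, and part 1 applies to each user with a constant that depends on her profile.

Part 1 is proved in Appendix A, and parts 2 and 3 in Appendix B.

### B. The Intuition Behind the Proof

Take two locations, and let $\theta$ be the probability of location 1. Suppose that $h$ of the observed traces could plausibly belong to the user. They form a 0/1 matrix whose row averages are close to $\theta$. If the leakage is small, most column averages, weighted by the posterior, are also close to $\theta$. Thus $\theta$ is close to the value of a matrix game with $h$ rows. That value is a fraction with denominator $h^{O(h)}$, and a typical $\theta$ is not very close to such a fraction. This gives the lower bound.

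For the construction, we arrange $2M$ walkers in pairs of groups. The two groups of pair $g$ have weights proportional to $1\pm x_g$, and they place $s_g\pm v_g$ walkers at location 1. Zero leakage requires

$$\sum_g(s_g+x_gv_g)=M\theta .$$

The integers $s_g$ can supply any integer part, so only the fractional part matters. If $x_g\equiv a_gM\theta\pmod1$ for integers $a_g$, it suffices that $a\cdot v=1$.

For the walkers to move like the user, we would also like $\mathbb Ev=0$. These two requirements are incompatible. However, a Hadamard matrix gives a bounded vector $v$ of length $O(t)$ with $a\cdot v=1$ and a mean of size only $t^{-t}$. We cancel this last bias by letting the weights take random steps of size $t^{-t}$, in a direction that changes no weighted count. The weights stay positive for $t^t/4$ steps.

## VI. Markov Chain Model

**Theorem 2.** All three parts of Theorem 1 hold in the stationary Markov chain model, with $d=|E|-r$ and with constants that also depend on $G$. The dummies in part 1 move along the edges of $G$.

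Appendices A and B prove Theorems 1 and 2 together.

*Discussion:* In [1] the chains start at a fixed location. For exactly zero leakage, our stationarity assumption cannot be dropped. Consider a two-state chain started at location 1, whose second eigenvalue $\lambda$ is transcendental. Then $\mathbb P(X(k)=1)=\pi_1+(1-\pi_1)\lambda^{k-1}$. If $L=0$, each of these $m$ numbers is a sum of some of the $n+K$ posterior probabilities of the user's pseudonym. Their $m-1$ consecutive differences are linearly independent over the rationals. Hence $n+K\ge m-1$.

## VII. Arbitrary Profiles and Shorter Lifetimes

When traces are short, many users can share the same dummies.

**Theorem 3.** In either model, let $S=\min\{n,m^{d/2}\}$. There are constants $C,c,m_0>0$, depending only on the model, such that the following hold.

1. For all $n,m,K\ge1$ and all profiles in $\mathcal R$, some passive scheme has $L\le CS/K$.
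2. For all $n\ge1$ and $m\ge m_0$, there are profiles for which every scheme with $L\le c$ has $K\ge cS$.

The proof is in Appendix C. Thus $K/S\to\infty$ gives perfect privacy to all users, whatever their profiles, and $K/S\to0$ does not. Part 1 also shows that the passive lower bound in Theorems 1 and 2 is tight for $\epsilon\ge m^{-\kappa}$.

## VIII. Conclusion

For stationary users with transition probabilities bounded away from zero, $O(\log m/\log\log m)$ dummies per user remove all leakage about any single location. For random profiles and $m\ge n^{2/d+\alpha}$, this order is optimal, and passive dummies need a power of $m$.

As in [1], the guarantee concerns one location at a time. An adversary who knows which dummies belong to a user can still guess her whole trace with probability of order $1/\Lambda(m)$. We have not determined the cost of exactly zero leakage for $m<n^{2/d}$, or the best dependence on $\eta$.

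## Appendix A: Proof of Part 1 of Theorems 1 and 2

Each user runs the same construction independently. We let the adversary know which walkers belong to which user, since this can only increase the leakage. It therefore suffices to treat one user. The i.i.d. model is a special case of what follows.

Fix $p\in\mathcal R_\eta$, with transition matrix $P$. Constants in this appendix depend only on $G$ and $\eta$. For some $\ell=\ell(G)$, every entry of $P^\ell$ is at least $\eta^\ell$. This has three standard consequences:

- $\pi_i\ge\eta^\ell$ for all $i$.
- $\|zP^k\|_1\le Ce^{-ck}\|z\|_1$ for every row vector $z$ with sum zero.
- Two independent copies of the chain fail to meet within $k$ steps with probability at most $Ce^{-ck}$.

We add a vertex $*$, occupied only at time 0, with $\pi_*=1$ and with an edge $(*,i)$ of probability $\pi_i$ for each $i\in V$. The first step uses only the edges leaving $*$, and later steps use only $E$. Let $E_i$ be the set of edges leaving $i$. In a formula that contains both $e$ and $i$, the vertex $i$ is the tail of $e$.

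### A. Proof Procedure

1. We reduce the problem to constructing a system of weighted walkers.
2. We construct a bounded random integer vector with a prescribed mean.
3. We use it to define integer flows whose weighted counts are exactly $\pi$.
4. We show that the flows can be carried by walkers with the required law.

### B. Details of the Proof

**Lemma 1.** Consider a finite-valued random process, with history $\mathcal H_k$ at time $k$ and with $\mathcal H_0$ deterministic. Suppose that $\mathcal H_k$ determines the positions $Z_j(k)$ of finitely many walkers, with $Z_j(0)=*$, and positive weights $w_j(k)$ with sum one. Suppose that for all $j$, all $i'$ and all $k<m$,

$$\mathbb E\big[w_j(k+1)\,1\{Z_j(k+1)=i'\}\mid\mathcal H_k\big]=w_j(k)\,P(Z_j(k),i').\tag{1}$$

Then the user can generate the process online so that her trace $X$ is one of the walkers and

$$\mathbb P\big(X(k)=i\mid\mathcal H_m\big)=\sum_jw_j(m)\,1\{Z_j(k)=i\}.\tag{2}$$

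*Proof.* Summing (1) over $i'$ shows that each $w_j$ is a martingale. Hence the laws

$$\mathbb Q(J=j,\mathcal H_k)=\mathbb P(\mathcal H_k)\,w_j(k)$$

are consistent in $k$. By (1), under $\mathbb Q$ the law of $Z_J(k+1)$ given $(J,\mathcal H_k)$ is $P(Z_J(k),\cdot)$.

The user draws $J$ from $w(0)$. When she learns $X(k+1)$, she draws $\mathcal H_{k+1}$ from $\mathbb Q$ conditioned on $J$, on $\mathcal H_k$ and on $Z_J(k+1)=X(k+1)$. By induction, $(J,\mathcal H_k)$ has law $\mathbb Q$ and $Z_J=X$. The posterior of $J$ given $\mathcal H_m$ is $w(m)$, which gives (2). ∎

**Lemma 2** (controlled rounding [14]). A real matrix with integer row and column sums is the mean of a random integer matrix with the same sums, in which each entry is the floor or the ceiling of the original entry. The same holds for a vector with an integer sum.

*Proof.* The constraints are those of a flow in a bipartite graph with integer bounds. They define a polytope with integer vertices, which contains the given matrix. For a vector $z$, use the matrix with rows $z$ and $-z$. ∎

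Below, to *round* means to apply Lemma 2 with fresh randomness. We write $\mathbf 1_l$ for a unit vector.

**Lemma 3.** Let $t\ge2$ be a power of two, and let $\delta=t^{-t}$. Index coordinates by $l=0,\dots,2t+1$, and let $\sigma=\mathbf 1_t-\mathbf 1_{2t+1}$. There are an integer vector $a$ with $a_0=1$ and a random vector $R$ with entries in $\{0,\pm3\}$ such that

$$a\cdot R=\sigma\cdot R=0\ \text{ always},\qquad \mathbb ER_l=\delta\sigma_l^2-1\{l=0\}.$$

*Proof.* Ignore the last coordinate at first. Let $H$ be the $t\times t$ Sylvester–Hadamard matrix, so that $H_{jl}=\pm1$ and $H^{\mathsf T}H=tI$. Put

$$a_l=t^l\quad(0\le l\le t),\qquad a_{t+j}=\sum_{l=1}^tH_{jl}t^{l-1}\quad(1\le j\le t).$$

For $1\le j,l\le t$, define vectors with entries in $\{0,\pm1\}$ by

$$U_j=\mathbf 1_{t+j}-\sum_{l=1}^tH_{jl}\mathbf 1_{l-1},\qquad U'_l=\mathbf 1_l-\sum_{j=1}^tH_{jl}\mathbf 1_{t+j}.$$

We have $a\cdot U_j=0$ and

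$$U'_l+\sum_jH_{jl}U_j=\mathbf 1_l-t\,\mathbf 1_{l-1}.$$

The right side is orthogonal to $a$, so $a\cdot U'_l=0$ as well.

Multiply this identity by $t^{-l}$ and sum over $l=1,\dots,t$. The right side telescopes to $\delta\mathbf 1_t-\mathbf 1_0$. The coefficients on the left have total absolute value at most $(t+1)/(t-1)\le3$. Hence $\delta\mathbf 1_t-\mathbf 1_0$ is a convex combination of $0$, the vectors $\pm3U_j$ and the vectors $\pm3U'_l$. Let $R$ have the corresponding law. Finally, set $a_{2t+1}=0$ and $R_{2t+1}=R_t$. ∎

We first treat zero leakage. Let $t\ge2$ be the least power of two with $t^t\ge4m$, so that $t=O(\Lambda(m))$.

**Cells and offsets.** A *circulation* is a real function on $E$ whose inflow equals its outflow at every vertex. The circulations with total sum zero form a space of dimension $B=|E|-r$. This space is defined by integer equations, so it has a basis of integer vectors $q_1,\dots,q_B$. Extend these by

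$$q_b(i)=\sum_{e\in E_i}q_b(e),\qquad q_b\big((*,i)\big)=q_b(i)\quad(i\in V),\qquad q_b(*)=0.$$

Put $D_b(e)=q_b(e)-p_eq_b(i)$. The function $D_b$ is bounded and sums to zero on every $E_i$, including $E_*$.

A *cell* is a pair $g=(b,l)$ with $1\le b\le B$ and $0\le l\le2t+1$. Let $N$ be a multiple of $r!$, to be fixed later, and let $M=NB(2t+2)$.

Take a cycle $\Gamma$ of $G$. The circulation $(M\pi_ip_e)_{e\in E}$ has total sum $M$, and so does the integer circulation that equals $M/|\Gamma|$ on $\Gamma$. Expanding their difference in the basis gives real numbers $\phi_b$ with

$$M\pi_ip_e\equiv\sum_b\phi_bq_b(e)\pmod1.\tag{3}$$

Summing over $E_i$ shows that (3) also holds for the edges leaving $*$.

Let $\langle z\rangle\in[-1/2,1/2)$ be the residue of $z$ modulo one. Let $\chi_1,\dots,\chi_m$ be independent fair signs. The *offset* of cell $g=(b,l)$ at time $k$ is

$$x_g(k)=\langle a_l\phi_b\rangle+\sigma_l\,\delta\,(\chi_1+\dots+\chi_k).$$

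Since $m\delta\le1/4$, we always have $|x_g(k)|\le3/4$.

Each cell carries two integer flows, $v_g$ and $s_g$. In a given step, we write $v_g(i)$ and $s_g(i)$ for their values at the vertices before the step, and $v_g(e)$ and $s_g(e)$ for their values on the edges during it. The new value at a vertex is the sum over its incoming edges. At time 0, $v_g(*)=0$ and $s_g(*)=N$. Within a step, expectations are conditional on the past.

**The flows $v_g$.** A *dipole* has a type $b$, a label $R$, a positive end and a negative end. Each end sits at a vertex. There are no dipoles at time 0. Each step has three parts, carried out independently of the signs.

1. *Motion.* If $\nu$ dipoles have their ends at $(i,i')$, round the vector $(\nu p_ep_{e'})_{e\in E_i,\,e'\in E_{i'}}$. Assign the resulting pairs of edges to these dipoles uniformly at random, and move their ends along those edges.
2. *Creation.* For each $b$, round $D_b$ on each $E_i$ in use. Write the result, without cancellation, as a sum of $O(1)$ vectors $\mathbf 1_e-\mathbf 1_{e'}$ in which $e$ and $e'$ have the same tail. Draw an independent $R$ from Lemma 3. For each term, create a dipole of type $b$ and label $R$, whose positive end crosses $e$ and whose negative end crosses $e'$.
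3. *Removal.* Delete every dipole whose ends are now at the same vertex.

For $g=(b,l)$, define

$$v_g(e)=1\{l=0\}\,q_b(e)+\sum_{\text{dipoles of type }b}R_l\,\big(1\{\text{positive end crosses }e\}-1\{\text{negative end crosses }e\}\big).$$

Because $q_b$ is a circulation, $v_g(i)$ is given by the same formula with $q_b(i)$ and the positions of the ends. It follows that $\sum_{e\in E_i}v_g(e)=v_g(i)$.

Each end of an existing dipole moves according to $p$, and the new dipoles contribute $(\mathbb ER_l)D_b(e)$ on average. By Lemma 3,

$$\beta_g(e):=\mathbb Ev_g(e)-p_ev_g(i)=\delta\sigma_l^2D_b(e).\tag{4}$$

Lemma 3 also gives, on both edges and vertices,

$$\sum_la_lv_{(b,l)}=q_b,\qquad\sum_l\sigma_lv_{(b,l)}=0.\tag{5}$$

The second identity shows that $\sum_gx_g(k)v_g$ does not depend on the time $k$ at which the offsets are taken. Together, (3) and (5) give

$$\sum_gx_gv_g(e)\equiv M\pi_ip_e\pmod1.\tag{6}$$

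**The flows $s_g$.** Consider the step from time $k$ to time $k+1$, and write $x_g=x_g(k)$ and $\chi=\chi_{k+1}$. Put

$$\gamma_{(b,l)}(e)=-\sigma_l\big(1-x_{(b,l)}^2\big)D_b(e)\quad(l\ne0),\qquad\gamma_{(b,0)}=-\sum_{l\ne0}\gamma_{(b,l)},$$

and

$$\bar s_g(e)=p_es_g(i)-x_g\big(v_g(e)-p_ev_g(i)\big)+\chi\,\gamma_g(e).\tag{7}$$

For each $i$, we obtain $s_g(e)$ by rounding the matrix $(\bar s_g(e))_{g,\,e\in E_i}$.

**Lemma 4.** This matrix has integer row and column sums, so the rounding is possible. Moreover, for $i=*$ at time 0 and for every $i\in V$ at each later time,

$$\sum_g\big(s_g(i)+x_gv_g(i)\big)=M\pi_i.\tag{8}$$

*Proof.* Equation (8) holds at time 0. Assume that it holds before a step. The row sums in (7) are the integers $s_g(i)$. Since $\sum_g\gamma_g=0$, the column sums are

$$\sum_g\bar s_g(e)=M\pi_ip_e-\sum_gx_gv_g(e),$$

and these are integers by (6). Rounding preserves them, so $\sum_g(s_g(e)+x_gv_g(e))=M\pi_ip_e$. Summing over the edges that enter a vertex, and using stationarity, gives (8) after the step. By (5), the change in the offsets has no effect. ∎

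**Lemma 5.** There is a constant $C$, independent of $t$, $N$ and $m$, such that in every step and for every outcome,

$$|v_g(e)|\le C,\qquad|s_g(e)-N\pi_ip_e|\le C.$$

*Proof.* Let $\nu_k$ list the numbers of dipoles at the ordered pairs of distinct vertices at time $k$. Let $Q$ be the transition matrix of two independent copies of the chain, killed when they meet. Rounding and creation add only $O(1)$ to each count, so $\nu_{k+1}\le\nu_kQ+O(1)$ entrywise. The row sums of $Q^k$ decay geometrically. Hence the number of dipoles is $O(1)$, and so is $v_g$.

Equation (7) now gives $s_g(e)=p_es_g(i)+O(1)$. At time 1, the vertex values of $s_g$ equal $N\pi$ plus a bounded vector with sum zero. Each later step multiplies them by $P$ and adds another such vector. These errors decay geometrically under $P$, so $s_g(i)=N\pi_i+O(1)$ at all times. ∎

**The walkers.** By Lemma 5, we can fix a constant $N$ so large that all the numbers $s_g(e)\pm v_g(e)$ are positive. For each cell, take two groups $(g,+)$ and $(g,-)$ of $N$ walkers each. Group $(g,\pm)$ has $s_g(i)\pm v_g(i)$ walkers at $i$. A uniformly random assignment sends $s_g(e)\pm v_g(e)$ of them along $e$.

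Give each walker of group $(g,\pm)$ the weight $(1\pm x_g(k))/(2M)$ at time $k$. These weights are positive and sum to one. Let $\mathcal H_k$ record all random choices up to time $k$.

We now verify (1). The new offset is $x'_g=x_g+\sigma_l\delta\chi$. The sign $\chi$ is independent of $v_g(e)$, and rounding preserves conditional means. So (4) and (7) give

$$\mathbb Es_g(e)=p_es_g(i)-x_g\beta_g(e),\qquad\mathbb E\big[\sigma_l\delta\chi\,s_g(e)\big]=-(1-x_g^2)\beta_g(e).$$

When $\sigma_l=0$, both sides of the second equation vanish. Therefore

$$\begin{aligned}
\mathbb E\big[(1\pm x'_g)(s_g(e)\pm v_g(e))\big]
&=(1\pm x_g)\Big[p_e\big(s_g(i)\pm v_g(i)\big)+(\pm1-x_g)\beta_g(e)\Big]\mp(1-x_g^2)\beta_g(e)\\
&=(1\pm x_g)\,p_e\,\big(s_g(i)\pm v_g(i)\big),
\end{aligned}$$

because $(1\pm x)(\pm1-x)=\pm(1-x^2)$. Dividing by $2M(s_g(i)\pm v_g(i))$ gives (1).

By (2), (5) and (8), for every $1\le k\le m$,

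$$\mathbb P\big(X(k)=i\mid\mathcal H_m\big)=\frac1M\sum_g\big(s_g(i)+x_g(m)v_g(i)\big)=\pi_i,$$

where $s_g$ and $v_g$ are taken at time $k$. So $X(k)$ is independent of $\mathcal H_m$, and $L=0$. The number of walkers is $2M=O(t)=O(\Lambda(m))$.

**Leakage $\epsilon>0$ for every $m$.** Take any power of two $t\ge2$, and repeat the construction with every $\chi_k$ replaced by 0. The weights are now constant, and Lemmas 4 and 5 hold for all times. Condition (1) fails only because group $(g,\pm)$ has the bias

$$\mathbb E\big[s_g(e)\pm v_g(e)\big]-p_e\big(s_g(i)\pm v_g(i)\big)=(\pm1-x_g)\beta_g(e).$$

This bias is $O(\delta)$ and sums to zero on each $E_i$. It is nonzero for at most $4B$ groups.

Give each such group its own family of *correction dipoles*, with scalar label 1. Create them by rounding the negative of the bias, and move and remove them as before. Add their signed counts to the numbers of walkers of that group, leaving the processes $s_g$ and $v_g$ unchanged. This cancels the bias, so (1) holds. As in Lemma 5, the number of correction dipoles is always $O(1)$, so a constant $N$ still suffices.

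Rounding preserves the expected absolute value of each entry. Hence $O(\delta)$ correction dipoles are created per step in expectation. Each survives $k$ steps with probability at most $Ce^{-ck}$. At any given time, one is therefore present with probability $O(\delta)$.

If none is present at time $k$, the posterior (2) equals $\pi$. Otherwise its divergence from $\pi$ is at most $\log(1/\min_i\pi_i)$. Thus $L\le Ct^{-t}$, and $t=O(\Lambda(1/\epsilon))$ gives $L\le\epsilon$.

Using the cheaper of the two constructions proves part 1. ∎

## Appendix B: Proof of Parts 2 and 3 of Theorems 1 and 2

**Typical sets.** For a profile $p$, let $F_p(i,i')=\pi_iP(i,i')$. Let $T_p(\rho)$ be the set of sequences in which every ordered pair $(i,i')$ occurs among the $m-1$ transitions with frequency within $\rho$ of $F_p(i,i')$.

For $p\in\mathcal R_\eta$, covariances decay geometrically. So any sum $\sum_k\psi_k(X(k),X(k+1))$ of at most $m$ terms with $|\psi_k|\le1$ has variance at most $Cm$. Chebyshev's inequality gives

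$$\mathbb P\big(X\notin T_p(\rho)\big)\le\frac{C}{m\rho^2}.\tag{9}$$

The profile is recovered from $F_p$ by normalizing its rows. Hence two profiles in $\mathcal R_\eta$ whose typical sets intersect are within distance $C\rho$.

**Good users.** For some location $i_0$, the function $\theta(p)=\pi_{i_0}$ is not constant on $\mathcal R$. This is clear in the i.i.d. model. In the Markov chain model, every positive circulation with total sum one equals $F_p$ for some $p$. So $\pi$ can approach the uniform distribution on any cycle, and $G$ has cycles of different lengths.

Since $\theta$ is a nonconstant rational function, its gradient is nonzero almost everywhere, and preimages of null sets are null. By the Borel–Cantelli lemma, almost every real $\theta$ satisfies, for some $\eta>0$,

$$|\theta-a/b|\ge\eta\,b^{-3}\quad\text{for all integers }a\text{ and }b\ge1.\tag{10}$$

Fix $\eta$ so small that, with probability at least $3/4$, a profile drawn from $f$ lies in $\mathcal R_\eta$ and satisfies (10).

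Choose $0<\kappa\le1/8$ with $\kappa<\frac12-\frac1{2+d\alpha}$. Put $\rho=m^{-1/2+\kappa}$ and $\zeta=m^{-2\kappa}$. Then $n\rho^d\to0$, and both $\rho$ and $m^{-1/4}$ are at most $\zeta$.

Since $f$ is bounded, the expected number of pairs of users in $\mathcal R_\eta$ with intersecting typical sets is $O(n^2\rho^d)=o(n)$. So, with probability tending to one, there are at least $n/2$ users whose profiles lie in $\mathcal R_\eta$, satisfy (10), and have pairwise disjoint typical sets. Fix such profiles, and fix any scheme with $L\le\epsilon$.

**A small matrix.** For one of these users, say $u$, the expected number of observed traces in $T_{p_u}(\rho)$ is at most

$$\bar h=2(n+K)/n.$$

Let $\mathcal J$ be the set of pseudonyms of those traces, and let $\theta=\theta(p_u)$. Let $W_j$ be the posterior probability that $j$ is the pseudonym of $u$. Let $A_{jk}=1$ if trace $j$ is at $i_0$ at time $k$, and $A_{jk}=0$ otherwise.

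We have $\mathbb P(X_u(k)=i_0\mid\mathbf Y)=\sum_jW_jA_{jk}$. Pinsker's inequality and (9) give

$$\mathbb E\Big(\sum_jW_jA_{jk}-\theta\Big)^2\le\frac\epsilon2,\qquad\mathbb E\sum_{j\notin\mathcal J}W_j\le C\zeta,\qquad\mathbb E|\mathcal J|\le\bar h.\tag{11}$$

Average the first quantity over $k$. By Markov's inequality, there is a value of $\mathbf Y$ for which all three quantities are at most four times their bounds. Fix this value.

For large $n$, the set $\mathcal J$ has posterior mass at least $1/2$. Normalize $W$ on $\mathcal J$ to a probability vector $w$. With $h=|\mathcal J|$, we obtain $1\le h\le4\bar h$ and

$$\frac1m\sum_{k=1}^m\Big(\sum_{j\in\mathcal J}w_jA_{jk}-\theta\Big)^2\le\Delta:=C(\epsilon+\zeta).\tag{12}$$

By the definition of the typical set, every row $j\in\mathcal J$ of $A$ has average at most $\theta+C\zeta$.

**Proof of part 2.** If $\Delta\ge1/8$, then $\min\{m,1/\epsilon\}$ is bounded, and the claim follows from $n+K\ge n$. Assume that $\Delta<1/8$.

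Delete each column $k$ for which $|\sum_jw_jA_{jk}-\theta|>\Delta^{1/3}$. By (12), this removes at most a fraction $\Delta^{1/3}<1/2$ of the columns. Let

$$\omega=\max_{w'}\ \min_k\ \sum_{j\in\mathcal J}w'_jA_{jk},$$

where $w'$ ranges over probability vectors and $k$ over the remaining columns.

Taking $w'=w$ gives $\omega\ge\theta-\Delta^{1/3}$. Averaging over the remaining columns gives $\omega\le(\theta+C\zeta)/(1-\Delta^{1/3})$. Hence $|\omega-\theta|\le C\Delta^{1/3}$.

The number $\omega$ is the optimum of a linear program in $h+1$ variables, all of whose data lie in $\{0,\pm1\}$. The optimum is attained at a vertex. By Cramer's rule, $\omega$ is a fraction with denominator at most $(h+1)!\le(h+1)^h$. Now (10) gives $\eta(h+1)^{-3h}\le C\Delta^{1/3}$, and so

$$(h+1)^{9h}\ge\frac{c}{\epsilon+m^{-2\kappa}}\ge c'\min\{m,1/\epsilon\}^{2\kappa}.$$

Thus $h\ge c''\Lambda(\min\{m,1/\epsilon\})$. Since $h\le8(n+K)/n$, part 2 follows. ∎

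**Proof of part 3.** We may assume that $\bar h\le m^\kappa$, since otherwise there is nothing to prove. Before fixing $\mathbf Y$, remove from $\mathcal J$ every $j$ for which some other trace $j'$ in $T_{p_u}(\rho)$ satisfies

$$\Big|\frac1m\sum_k(A_{jk}-\theta)(A_{j'k}-\theta)\Big|>m^{-1/4}.$$

In a passive scheme, $X_u$ is independent of all the other traces. Condition on those traces, and apply Chebyshev's inequality and a union bound. The pseudonym of $u$ is removed with probability at most $C\bar hm^{-1/2}\le C\zeta$. So (11) holds for the smaller set, and we obtain (12) as before.

Expand the square in (12). The diagonal terms contribute at least $\min\{\theta,1-\theta\}^2\sum_jw_j^2\ge c/h$. The other terms contribute at least $-m^{-1/4}\ge-\zeta$. Hence $h\ge c/(\epsilon+m^{-2\kappa})$, which proves part 3. ∎

## Appendix C: Proof of Theorem 3

**Proof of part 1.** Let $\mu_u$ be the law of the trace of user $u$. We first find a law $\mu$ on $V^m$ such that $\mu\ge\gamma\mu_u$ for all $u$, with $\gamma\ge c/S$.

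The average of the $\mu_u$ gives $\gamma=1/n$. For the other case we use the following bound [8], [9]. On an alphabet of size $a$, the Dirichlet$(1/2,\dots,1/2)$ mixture gives every sequence of length at most $m$ at least $c_am^{-(a-1)/2}$ times its probability under any i.i.d. source. In the i.i.d. model this gives $\gamma=cm^{-d/2}$. In the Markov chain model we obtain the same order by using a uniform initial location and one such mixture for the departures from each vertex.

Draw the $K$ dummies independently from $\mu$, and fix $u$. Each dummy can be generated by sampling from $\mu_u$ with probability $\gamma$, and from a residual law otherwise. Let $Z\sim\mathrm{Binomial}(K,\gamma)$ count the dummies of the first kind.

Reveal $Z$, the residual dummies and the other users' traces. All of these are independent of $X_u$. What remains is an unordered collection of $Z+1$ independent traces with law $\mu_u$. The posterior of $X_u(k)$ is their empirical distribution $\hat\pi$ at time $k$. Therefore

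$$I\big(X_u(k);\mathbf Y\big)\le\mathbb E\sum_i\frac{(\hat\pi_i-\pi_i)^2}{\pi_i}=\mathbb E\,\frac{r-1}{Z+1}\le\frac{r-1}{(K+1)\gamma}.$$

This proves part 1. ∎

**Proof of part 2.** Fix a small closed cube in $\mathcal R$ and a small constant $\tau>0$. By (9), there is a constant $C$ such that, with $\rho=C/\sqrt m$, every profile in the cube satisfies $\mathbb P(X\notin T_p(\rho))\le\tau$.

For $m\ge m_0$, the cube contains $n'=\min\{n,\lfloor cm^{d/2}\rfloor\}\ge1$ profiles with pairwise disjoint typical sets. Assign them to $n'$ users. If $m_0$ is large enough, every sequence in these sets uses every edge of $G$.

Fix a cycle of $G$, which we take to be a loop in the i.i.d. model. Give each remaining user a profile under which her whole trace follows this cycle with probability at least $1-\tau/n$. Such a trace lies in none of the $n'$ typical sets.

Call a trace an *intruder* if it lies in the typical set of one of the $n'$ users and is not that user's own trace. The expected number of intruders is at most $K+\tau n'+\tau$. If $K\le\tau n'$, some user has an intruder with probability at most $3\tau$. The adversary then recovers that user's trace with error probability at most $4\tau$.

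The entropy of $\pi$ is bounded below on the cube. For small enough $\tau$, Fano's inequality therefore bounds the leakage below by a positive constant. Any smaller leakage forces $K>\tau n'\ge cS$. ∎
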